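# Improved running times for least squares at every condition number

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kahalé's Q-SVRG algorithm saves a logarithmic factor over the stochastic variance reduced gradient method (SVRG) when the condition number $\kappa$ is much smaller than the number $n$ of data points. This excludes square least-squares problems, and ridge regressions with a regularization parameter of order $1/n$. We show that, when arithmetic operations are counted instead of gradients, almost the same saving is available for every $\kappa$. For a dense real $n\times d$ data matrix and inverse polynomial precision, we improve the running time of accelerated SVRG by a factor of order at least $\log n/\log\log n$. The factor is $\log n$ for ill-conditioned square problems. When $\kappa=O(n)$, the total time is $O(nd\log\log n)$. In particular, any well-conditioned $d\times d$ linear system can be solved to inverse polynomial precision in $O(d^2\log\log d)$ operations, against $O(d^2\log d)$ for conjugate gradients.

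## 1 Introduction

Variance-reduced stochastic gradient methods give some of the best running times for regressions on large datasets. Consider the function
$$f(\theta)=\tfrac12\theta^TH\theta-c^T\theta,\qquad H=X^TX+\lambda I,\tag{1.1}$$
where $X$ is a dense $n\times d$ matrix, $\lambda\ge0$ and $H\ge\mu I$. Let $\theta^*$ be its minimizer, and let $\kappa:=(\lambda+\operatorname{tr}(X^TX))/\mu$. We say that $\theta$ has precision $\epsilon$ if $f(\theta)-f(\theta^*)\le\epsilon(f(0)-f(\theta^*))$. Accelerated versions of the SVRG method of Johnson and Zhang (2013), such as that of Allen-Zhu (2018), reach this precision in time
$$O\big((n+\sqrt{n\kappa})\,d\log(1/\epsilon)\big).\tag{1.2}$$

When $\kappa\ll n$, the Q-SVRG algorithm of Kahalé (2020) divides (1.2) by $\log(n/\kappa)$. Hannah et al. (2018) obtain the same gain for another version of SVRG. Kahalé points out a consequence: for constant $\kappa$ and $l$, precision $n^{-l}$ costs only $O(nd)$ operations.

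For least squares, however, $\kappa\ge d$, so nothing is gained when $n=O(d)$. Moreover, $\kappa>n$ in all of Kahalé's numerical experiments. *Does the logarithmic saving survive when $\kappa\ge n$?*

Oracle lower bounds suggest that it does not. For general finite sums, the number of gradients in (1.2) is optimal in this range (Woodworth and Srebro 2016). For a square system whose singular values have ratio $\operatorname{cond}(X)$, randomized algorithms need $\Omega(\operatorname{cond}(X)\log(1/\epsilon))$ products with $X$ or $X^T$ (Dereziński, Epperly and Meyer 2026; Shamir 2026).

We show that the saving does survive in the running time. Our algorithm, Cascade Q-SVRG, works mostly with rounded copies of $X$, and uses each copy less often than the coarser ones. For $\epsilon\le1/n$, it has the following properties.

1. For all $n$, $d$ and $\kappa$, it improves (1.2) by a factor of order at least $\log n/\log\log n$. No condition is imposed on the entries of $X$ or on the shape of its spectrum.
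2. When $n=O(d)$ and $\kappa\ge n(\log\log n)^2$, the factor is of order $\log n$. A square system is solved in time
$$O\Big(d^2\,\frac{\operatorname{cond}(X)+\log\log d}{\log d}\,\log\frac1\epsilon\Big).$$
3. When $\kappa=O(n)$ and $l$ is fixed, precision $n^{-l}$ costs $O(nd\log\log n)$. This is within a factor $\log\log n$ of the time taken to read $X$.

### 1.1 Other related work

Leverage score sampling improves the dependence on $\kappa$ when $n\gg d$ (Agarwal et al. 2020). Recursive preconditioning improves it when the singular values decay (Dereziński and Sidford 2025). On such instances these methods can be faster than ours, as can Q-SVRG for small $\kappa$ and fast matrix multiplication for large $\kappa$. Dereziński, Epperly and Meyer (2026) observe that access to the entries of $X$ is more powerful than matrix-vector products when there are many outlying singular values. Our saving needs no such structure. We know of no earlier $o(d^2\log d)$ bound for solving general well-conditioned systems to inverse polynomial precision.

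We use several known ideas.

- Fast products with matrices over a small alphabet come from the Four Russians method (Arlazarov et al. 1970) and the mailman algorithm (Liberty and Zucker 2009).
- Achlioptas and McSherry (2007) exploit the small spectral norm of random rounding errors. De Sa et al. (2018) run SVRG in low precision.
- Recursive refinement with doubling precisions is the binary cascade of Kiełbasiński (1981).
- Gonen, Orabona and Shalev-Shwartz (2016) precondition SVRG with a low-rank approximation. We build ours by sampling rows, as in Frieze, Kannan and Vempala (2004). For tall matrices we follow Cohen et al. (2015).
- Our acceleration step is a randomized form of projective splitting (Eckstein and Svaiter 2009; Johnstone and Eckstein 2022). Like gradient sliding (Lan 2016), it calls expensive operators rarely.

Two difficulties must be overcome to combine them. First, table lookup only accelerates batches of rows, and correlated rows make batches ineffective in SVRG. Second, a rounded copy needs order $\log(\kappa/n)$ bits per entry to precondition $H$, which cancels the saving when $\kappa/n$ is a power of $n$. Lemmas A.4 and A.5 address these two points.

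Section 2 presents the algorithm and its running time, and Section 3 gives applications. The proofs are in the appendix.

## 2 The algorithm description and properties

We work under two assumptions.

**Assumption 1 (A1).** $H\ge\mu I$, where $\mu>0$ is known and $\mu\ge\lambda$.

**Assumption 2 (A2).** Real arithmetic operations, square roots, comparisons, array accesses, and uniform or Gaussian draws take unit time. So does taking the integer part of a number bounded by a polynomial in $nd$.

Integer parts are used only to draw indices and to round matrices during preprocessing. The iterations themselves are ordinary additions and multiplications of reals, with no word-level parallelism.

If $n$ is below an absolute constant, or if $\kappa>n^3$, we minimize $f$ directly in $O(n^2d)$ time. Otherwise, we scale $f$ so that $\max(4\|X\|_F^2/n,\,8\mu)=1$. We then replace each row $x$ by $r=\max(1,\lceil4\|x\|^2\rceil)$ copies of $x/\sqrt r$. This preserves $H$ and at most doubles the number of rows, which we still call $n$. With $\gamma:=\sqrt\mu$, the rows $x_i$ now satisfy
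$$\|x_i\|\le\tfrac12,\qquad\gamma^2\le\tfrac18,\qquad 1/\gamma=O(1+\sqrt{\kappa/n})=O(n).\tag{2.1}$$

Let $J:=\lceil\log_2\log_2n\rceil$ and $\delta_j:=2^{-2^j}/4$, so that $\delta_{j+1}=4\delta_j^2$ and $\delta_J\le1/n$. Set $X_J:=X$. For $0\le j<J$, random rounding gives a matrix $X_j$ with
$$\|X_j-X\|\le\delta_j^2.\tag{2.2}$$
Define
$$u:=\frac{nd}{\log n},\qquad\beta:=\log(2+n/d).$$
We will see that a product with $X_j$ or $X_j^T$ costs $O(u(\beta+2^j))$.

Call $X$ *tall* if $n\ge d(\log n)^{40}$. In that case, set
$$t:=(n/d)^{1/10},\qquad M_j:=X_j^TX_j+\lambda I,\qquad b:=c.$$
Otherwise, set
$$t:=1,\qquad M_j:=\begin{pmatrix}(\lambda/\gamma)I&X_j^T\\-X_j&\gamma I\end{pmatrix},\qquad b:=\begin{pmatrix}c/\gamma\\0\end{pmatrix}.$$
The solution of $M_Jz=b$ is $\theta^*$ in the first case and $(\theta^*,X\theta^*/\gamma)$ in the second.

Let $k$ be the smallest $j<J$ with $\delta_j\le\gamma/(32t)$, and let $k:=J$ if there is none. Thus $2^k=O(\log(t/\gamma))$. Algorithm 1 reduces the problem to a procedure BASE that approximately solves systems in $M_k$.

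**Algorithm 1.** Cascade Q-SVRG

```
procedure CASCADE(j, v)
    if j = k then return BASE(v)
    z ← CASCADE(j−1, v)
    return z + CASCADE(j−1, v − M_j z)

procedure MAIN(l)
    z ← 0
    for h ← 1, l do
        z ← z + CASCADE(J, b − M_J z)
    return the first d coordinates of z
```

When $X$ is not tall, BASE repeats the iteration (A.4) given in the appendix. Each iteration runs one epoch of mini-batch Q-SVRG on the coarsest copy $X_0$, and applies $X_j-X_{j-1}$ with probability $4^{-j}$. When $X$ is tall, BASE uses a sample of the rows as a preconditioner.

### 2.1 The worst-case analysis

**Theorem 2.1.** *Assume A1 and A2, and let $n\ge16$ and $\epsilon\in(0,1)$. There is a randomized algorithm that always outputs a vector of precision $\epsilon$, and whose expected running time, preprocessing included, is*
$$O\left(\Big(n\log\log n+\min(\beta,\log\log n)\sqrt{n\kappa}\Big)\,d\,\Big(1+\frac{\log(1/\epsilon)}{\log n}\Big)\right).\tag{2.3}$$

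The first term has a simple origin. During one call to CASCADE$(J,\cdot)$, the copy $X_j$ is used about $2^{-j}\log n$ times, at a cost of about $2^jnd/\log n$ each time. Every level thus contributes $O(nd)$, and there are $O(\log\log n)$ levels. The second term is the cost of BASE. The three properties in the introduction follow by comparing (2.3) with (1.2).

## 3 Examples

### 3.1 Least-squares regression

Minimizing $\|X\theta-Y\|^2$ corresponds to $\lambda=0$ and $c=X^TY$. Suppose that $\mu$ is within a constant factor of the smallest eigenvalue of $X^TX$. Then $\kappa=O(d\operatorname{cond}(X)^2)$. Hence every regression with $\operatorname{cond}(X)=O(\sqrt{n/d})$ is solved to precision $n^{-l}$ in $O(nd\log\log n)$ time, for fixed $l$.

When $n=d$, precision $\epsilon$ means that $\|X\theta-Y\|^2\le\epsilon\|Y\|^2$. Inverse polynomial precision then costs $O(d^2(\operatorname{cond}(X)+\log\log d))$. The corresponding bound for conjugate gradients is $O(d^2\operatorname{cond}(X)\log d)$.

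### 3.2 Ridge regression

Minimizing $\|X\theta-Y\|^2/(2n)+\lambda'\|\theta\|^2/2$ corresponds to $\lambda=\mu=n\lambda'$. Let $\bar L:=\operatorname{tr}(X^TX)/n$. The experiments of Kahalé (2020) take $\lambda'=s\bar L/n$ with $s\in\{1,0.1,0.01\}$, so that $\kappa=1+n/s$. For fixed $s$ and $l$, the bounds for Q-SVRG and accelerated SVRG at precision $n^{-l}$ are both $O(nd\log n)$. Theorem 2.1 gives $O(nd\log\log n)$.

### 3.3 Linear discriminant analysis

The pooled covariance matrix has the form $\hat\Sigma=X^TX$, where the rows of $X$ are the centered and rescaled observations. The discriminant function of a class with mean $\hat m$ is determined by $\hat\Sigma^{-1}\hat m$, which minimizes (1.1) with $c=\hat m$. Thus (2.3) bounds the cost per class, with or without regularization.

## Conclusion

The logarithmic saving of Q-SVRG extends to every condition number, up to a factor $\log\log n$, when cost is measured in operations on a dense data matrix. The result is asymptotic. Its constants are large, we report no experiments, and it gives no general improvement for sparse data. We do not know whether the term $nd\log\log n$ can be replaced by $nd$.

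## A Proof of Theorem 2.1

The direct method satisfies (2.3) in the cases where it is used. We therefore assume that $n$ is large and that (2.1) holds. Let $R:=\lceil n^{1/10}\rceil$. For a positive definite matrix $K$, write $\|v\|_K^2:=v^TKv$.

### A.1 Bounding the cost of a product

**Lemma A.1.** *Let $Z$ be an integer matrix with $d$ columns. After $O(1)$ operations per entry, the following holds. If $Z'$ consists of $r\ge R$ rows of $Z$, possibly repeated, and $\|Z'\|_F^2\le4^prd$ with $p\ge1$, then $Z'$ and $Z'^T$ can be applied to real vectors in $O(r+rdp/\log n)$ time.*

*Proof.* Encode an integer $a$ by the binary digits of $|a|$ followed by its sign. This is a word on four letters, of length at most $2+\log_2(1+|a|)$. By concavity, the entries of $Z'$ have total length $O(rdp)$.

Let $\ell:=\lfloor(\log_2R)/4\rfloor$. Cut each row of $Z$ greedily into segments. A segment is either a run of entries of total length at most $\ell$, or a single longer entry. For each run, store its first column and its concatenated word. With a table of the codes of small integers, this takes constant time per entry. Two consecutive segments have total length above $\ell$, so $Z'$ has $O(r+rdp/\ell)$ segments.

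There are at most $2\sqrt R$ words of length at most $\ell$. To compute $Z'v$, tabulate, for each first column and each word, the inner product of the encoded run with the corresponding coordinates of $v$. This costs $O(d\ell\sqrt R)=O(rd/\log n)$. Each segment then needs one lookup or one multiplication, and one addition.

To compute $Z'^Ty$, add $y_i$ to the table cell of each run in row $i$, and then expand each cell once. Long entries are treated directly. The cost is the same. ∎

**Lemma A.2.** *Round the entries of an $r\times d$ matrix independently and without bias to adjacent multiples of $h:=\eta/(3\sqrt{r+d})$. With probability at least $1-e^{-(r+d)}$, the error matrix $E$ satisfies $\|E\|\le\eta$.*

*Proof.* For unit vectors $y$ and $v$, Hoeffding's inequality gives $\Pr(y^TEv>\eta/2)\le e^{-9(r+d)/2}$. The norm of $E$ is at most twice the maximum of $y^TEv$ over two $1/4$-nets, which contain at most $9^{r+d}$ pairs. A union bound concludes the proof. ∎

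Taking $\eta=\delta_j^2$ gives (2.2) for all $j$, with probability $1-o(1)$, in $O(nd\log\log n)$ time. We assume (2.2) from now on.

By (2.1), each row of the integer matrix $X_j/h$ has norm at most $1/h+\sqrt d$. Lemma A.1 thus applies with $p=O(\beta+2^j)$. Since $d\beta\ge\log n$, we have $n+d=O(u\beta)$. Hence a product with $X_j$, $X_j^T$ or $M_j$ costs $O(u(\beta+2^j))$. For $j=J$, the ordinary product satisfies the same bound.

### A.2 Bounding the residual after one epoch

Kahalé (2020) bounds the optimality gap after an epoch of Q-SVRG. Under the same hypotheses, we need a bound on the gradient.

**Lemma A.3.** *Let $(Q_i)$ be independent symmetric matrices with $E(Q_i)=K\ge\nu I$ and $E(Q_i^2)\le LK$, where $\nu>0$. Given a vector $g$, let $\alpha:=1/(4L)$, $\theta_0:=0$ and $\theta_{i+1}:=\theta_i-\alpha(Q_i\theta_i-g)$. If $m\ge8L/\nu$, the average $\bar\theta$ of $\theta_0,\dots,\theta_{m-1}$ satisfies*
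$$E\|K\bar\theta-g\|^2\le\frac{28L}m\,g^TK^{-1}g.$$

*Proof.* Let $\Delta:=g^TK^{-1}g$ and $e_i:=\theta_i-K^{-1}g$. Then $e_{i+1}=(I-\alpha K)e_i-\alpha(Q_i-K)\theta_i$. Since $K\le LI$ and $\|\theta_i\|_K^2\le2\|e_i\|_K^2+2\Delta$,
$$E\|e_{i+1}\|^2\le E\|e_i\|^2-\alpha E\|e_i\|_K^2+\alpha^2LE\|\theta_i\|_K^2\le E\|e_i\|^2-\frac\alpha2E\|e_i\|_K^2+\frac\alpha2\Delta.$$
By induction, $E\|e_i\|^2\le\Delta/\nu$, and so $E\|\theta_m\|^2\le4\Delta/\nu$. Summing the inequality gives $\sum_{i<m}E\|e_i\|_K^2\le2m\Delta$, whence $\sum_{i<m}E\|\theta_i\|_K^2\le6m\Delta$.

Summing the recursion gives
$$K\bar\theta-g=-\frac{\theta_m}{\alpha m}-\frac1m\sum_{i<m}(Q_i-K)\theta_i.$$
The terms of the last sum are martingale differences. Therefore
$$E\|K\bar\theta-g\|^2\le\frac{128L^2\Delta}{\nu m^2}+\frac{12L\Delta}m\le\frac{28L\Delta}m.\qquad∎$$

For an $n\times d$ matrix $A$, let
$$S(A):=\begin{pmatrix}0&A^T\\-A&0\end{pmatrix}.$$
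This matrix is skew-symmetric and has norm $\|A\|$. Set $S_0:=S(X_0)$ and $P_0:=(1+\gamma)I+S_0$.

**Lemma A.4.** *Suppose that $X$ is not tall. With probability at least $0.9$, a preprocessing of cost $O(nd)$ yields a randomized procedure $G$ of cost $O(u\beta)$ such that, for all $v$,*
$$E\|P_0G(v)-v\|^2\le\|v\|^2/128.$$

*Proof.* Let $A:=X_0/(1+\gamma)$, whose rows $a_i$ have norm at most $1$. It suffices to prove the statement with $I+S(A)$ in place of $P_0$. Note that $d\ge\sqrt n$, because $X$ is not tall and $n$ is large.

*The preconditioner.* Let $\Pi$ select $s:=100R^2$ distinct rows uniformly at random, and let $F:=\sqrt{R/s}\,\Pi A$. Then $\|F\|_F^2\le R$ and
$$E\|F^TF-(R/n)A^TA\|_F^2\le R^2/s.$$
So, with probability at least $0.99$,
$$(R/n)A^TA\le F^TF+I.\tag{A.1}$$

We next find a matrix $U$ with at most $R$ orthonormal columns such that $\Gamma:=(I-UU^T)FF^T(I-UU^T)$ has norm at most $2$. Start with no columns, and let $q:=\lceil\log_2s\rceil$. If $\Gamma\ne0$, some column of $\Gamma^q$ has Rayleigh quotient at least
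$$\operatorname{tr}(\Gamma^{2q+1})/\operatorname{tr}(\Gamma^{2q})\ge s^{-1/(2q)}\|\Gamma\|\ge\|\Gamma\|/2.$$
If the best quotient is at least $1$, append that column, normalized, to $U$ and repeat. Otherwise stop. Each new column lowers $\operatorname{tr}\Gamma$ by at least $1$, so there are at most $R$ of them. The cost is $O(s^2d+Rs^3\log s)=O(nd)$.

Pad $U$ with zeros to $R$ columns, and let $W:=\sqrt{R/s}\,U^T\Pi$. Then $\|W\|\le1$ and $F^TF\le(WA)^T(WA)+2I$. By Lemma A.2, with probability $1-o(1)$, we can round $WA$ to a matrix $C$ with $\|C-WA\|\le1$. Set
$$B:=I+C^TC,\qquad K:=I+A^TA.$$
We have $C^TC\le2A^TA+2I$. By (A.1), we also have $(R/n)A^TA\le2C^TC+5I$. Hence
$$B/3\le K\le6(n/R)B.\tag{A.2}$$
Since $\|WA\|_F^2\le R\le d$, Lemma A.1 applies to the rescaled matrix $C$ with $p=O(1)$. After precomputing $(I+CC^T)^{-1}$, we can thus apply $B^{-1}=I-C^T(I+CC^T)^{-1}C$ in $O(Rd/\log n)$ time.

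*The epoch.* Let $Q:=I+(n/R)\sum aa^T$, where the sum ranges over $R$ independent uniform rows $a$ of $A$. Then $E(Q)=K$. By (A.2) and the inequality $a^TB^{-1}a\le1$,
$$E(QB^{-1}Q)\le KB^{-1}K+(n/R)A^TA\le7(n/R)K.$$
So independent copies of $B^{-1/2}QB^{-1/2}$ satisfy the hypotheses of Lemma A.3, with $\nu=1/3$ and $L=7n/R$.

Given $v=(v_1,v_2)$, let $g:=v_1-A^Tv_2$. Then $g^TK^{-1}g\le\|v\|^2$. Starting from $0$, run $m$ steps of
$$\theta_{i+1}=\theta_i-\alpha B^{-1}(Q_i\theta_i-g),$$
and set $y:=B^{-1}(K\bar\theta-g)$. Lemma A.3, applied to $B^{1/2}\theta_i$, shows that
$$E\|y\|_B^2\le(28L/m)\|v\|^2.\tag{A.3}$$

Output $x:=(\bar\theta,\ v_2+A\bar\theta-W^TCy)$. As $K\bar\theta-g=y+C^TCy$,
$$(I+S(A))x-v=\big(y+(C-WA)^TCy,\ -W^TCy\big).$$
The squared norm of this vector is at most $2\|y\|^2+3\|Cy\|^2\le3\|y\|_B^2$. By (A.3), it suffices to take $m=\lceil84\cdot128L\rceil=O(n/R)$. Each step costs $O(Rd\beta/\log n)$ by Lemma A.1, so the total cost is $O(u\beta)$. ∎

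### A.3 Bounding the cost of acceleration

Define
$$\|z\|_*^2:=\begin{cases}z^THz&\text{if $X$ is tall,}\\ \|z\|^2+\|S(X)z\|^2&\text{otherwise.}\end{cases}$$
We use the same symbol for the induced operator norm. A *$\delta$-solver* for a matrix $M$ is a randomized procedure that, for every $z$, maps $Mz$ to a vector $\hat z$ with $E\|\hat z-z\|_*^2\le\delta^2\|z\|_*^2$.

**Lemma A.5.** *Suppose that $X$ is not tall and that $G$ is as in Lemma A.4. Then there is a $(1/18)$-solver for $\gamma I+S(X_k)$ with expected cost $O(u\beta/\gamma)$.*

*Proof.* For $1\le j\le k$, let $S_j:=S(X_j-X_{j-1})$. By (2.2), $\|S_j\|\le2\delta_{j-1}^2\le8^{-j}$. All sums below range over $1\le j\le k$. Let the input be $v=(\gamma I+S_0+\sum S_j)z^*$.

The solver maintains vectors $x,z,w_1,\dots,w_k$, all initially zero. Define
$$\rho:=P_0x+\sum w_j-z-v,\qquad g_0:=z-x,\qquad g_j:=S_jx-w_j,\qquad h_j:=g_j-8^jS_jg_j.$$
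An iteration selects at most one index, choosing $j$ with probability $4^{-j}$. Let $\xi_j$ be the indicator that $j$ is chosen, and let $\tau:=1/16$. The update is
$$\begin{aligned}
z^+&:=z-\tau\Big(g_0+\rho+\sum4^j\xi_jh_j\Big),\\
w_j^+&:=w_j+\tau\xi_jg_j,\\
x^+&:=x-G(\rho'),\quad\text{where }\rho':=\rho+\sum(w_j^+-w_j)-(z^+-z).
\end{aligned}\tag{A.4}$$
Only the selected $g_j$ and $h_j$ are computed, and $\sum w_j$ is maintained incrementally. The expected cost of an iteration is therefore
$$O\Big(u\beta+\sum4^{-j}u(\beta+2^j)\Big)=O(u\beta).$$

Let $e:=x-z^*$ and $e_j:=w_j-S_jz^*$. Then
$$z-z^*=g_0+e,\qquad g_j=S_je-e_j,\qquad g_0+\rho=(\gamma I+S_0)e+\sum e_j.\tag{A.5}$$
Set
$$V:=\|z-z^*\|^2+\sum32^j\|e_j\|^2,\qquad D:=\|g_0\|^2+\sum8^j\|g_j\|^2.$$
In the next displays, expectations are conditional on the current state. Skew-symmetry gives $\|h_j\|^2\le2\|g_j\|^2$. Hence $\|\sum h_j\|^2\le\sum8^j\|g_j\|^2$, by the Cauchy–Schwarz inequality, and
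$$E\Big\|g_0+\rho+\sum4^j\xi_jh_j\Big\|^2\le3(D+\|\rho\|^2).\tag{A.6}$$
Expanding the squares in $V^+$ yields
$$E(V^+)\le V-2\tau\Lambda+\tau^2(4D+3\|\rho\|^2),$$
where
$$\Lambda:=\Big\langle g_0+e,\ g_0+\rho+\sum h_j\Big\rangle-\sum8^j\langle e_j,g_j\rangle.$$

By (A.5), $e_j+h_j=S_je-8^jS_jg_j$. Skew-symmetry then gives
$$\Big\langle e,\ g_0+\rho+\sum h_j\Big\rangle=\gamma\|e\|^2+\sum8^j\langle S_je,g_j\rangle.$$
Using $S_je-e_j=g_j$, we obtain
$$\Lambda=\gamma\|e\|^2+D+\Big\langle g_0,\rho+\sum h_j\Big\rangle\ge\gamma\|e\|^2+D/4-\|\rho\|^2,$$
because $|\langle g_0,\sum h_j\rangle|\le D/2$ and $|\langle g_0,\rho\rangle|\le D/4+\|\rho\|^2$. Thus
$$E(V^+)\le V-\gamma\|e\|^2/8-D/64+\|\rho\|^2/4.$$

The new residual is $\rho^+=\rho'-P_0G(\rho')$. By (A.4) and (A.6), $E\|\rho'\|^2\le4\|\rho\|^2+D$. Lemma A.4 then gives $E\|\rho^+\|^2\le\|\rho\|^2/32+D/128$. Consequently, $\Phi:=V+\|\rho\|^2$ satisfies
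$$E(\Phi^+)\le\Phi-\gamma\|e\|^2/8-D/128-\|\rho\|^2/2.$$
On the other hand, (A.5) implies that $V\le4\|e\|^2+2\cdot4^kD$, and $4^k=O(\log^2(1/\gamma))=O(1/\gamma)$. Hence $E(\Phi^+)\le(1-c_0\gamma)\Phi$ for an absolute constant $c_0>0$.

Initially, $\Phi\le2\|z^*\|^2+\|v\|^2=O(\|z^*\|_*^2)$. At any time, (A.5) gives $P_0e=z-z^*+\rho-\sum e_j$, so that
$$(1+\gamma)^2\|e\|^2+\|S_0e\|^2=\|P_0e\|^2=O(\Phi).$$
Since $\|S(X)-S_0\|\le1$, it follows that $\|e\|_*^2=O(\Phi)$. It therefore suffices to output $x$ after $O(1/\gamma)$ iterations. ∎

### A.4 Bounding the cost for tall matrices

We use two published results.

- Accelerated SVRG, applied to (1.1) with $n'$ rows and condition number $\kappa'$, reaches expected precision $\epsilon'$ in $O((n'+\sqrt{n'\kappa'})\,d\log(2+\kappa')\log(1/\epsilon'))$ time (Frostig et al. 2015). Unequal row norms are handled by splitting rows, as in Section 2.
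- Let $Y_i$ be independent centered symmetric $d\times d$ matrices with $\|Y_i\|\le r$ and $\|\sum E(Y_i^2)\|\le r$. Then $\Pr(\|\sum Y_i\|>\delta)\le2de^{-\delta^2/(3r)}$ for $0<\delta\le1$ (Tropp 2012, Theorem 1.4).

**Lemma A.6.** *Suppose that $X$ is tall. With probability at least $3/4$, a preprocessing of cost $O(nd/\gamma)$ yields a matrix $\tilde H$ with $\|H^{-1/2}(\tilde H-H)H^{-1/2}\|\le1/t$, and a $(1/t)$-solver for $\tilde H$ of cost $O(u/\gamma)$.*

*Proof.* Recall that $n=t^{10}d$ and $t\ge\log^4n$. Let $Y$ consist of $s:=\lceil n/t\rceil$ distinct uniform rows of $X$. Set $K:=Y^TY+\mu I\le2H$ and $\tau_i:=x_i^TK^{-1}x_i$.

The $\tau_i$ of the selected rows sum to at most $d$. For any other row, $\tau_i/(1+\tau_i)=x_i^T(K+x_ix_i^T)^{-1}x_i$. By exchangeability, this quantity has mean at most $d/(s+1)$ for a random unselected row. Thus
$$E\sum_i\min(1,\tau_i)\le3td.\tag{A.7}$$

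To estimate the $\tau_i$, let $q:=\lceil4\log n/\log t\rceil$. Consider $q$ independent vectors $v_h=K^{-1}(Y^Tg_h+\gamma g_h')$, where $g_h$ and $g_h'$ are standard Gaussian. Given $Y$, the variable $x_i^Tv_h$ is centered Gaussian with variance $\tau_i$. Its square is below $\tau_i/t$ with probability at most $t^{-1/2}$. So, with probability $1-o(1)$, for all $i$,
$$\tau_i/t\le\max_h(x_i^Tv_h)^2\le8\tau_i\log n.\tag{A.8}$$
Accelerated SVRG computes approximations $\hat v_h$ in total time $O(qsd\log^2n/\gamma)=O(nd/\gamma)$. With probability $1-o(1)$, they all satisfy $\|\hat v_h-v_h\|\le1/n$ and $\|\hat v_h\|\le\sqrt d\log n/\gamma$.

Round $X$ afresh to multiples of $\gamma/(\sqrt n\log^2n)$, and let $w_{ih}$ be the product of the $i$-th rounded row with $\hat v_h$. By Hoeffding's inequality, with probability $1-o(1)$, we have $|w_{ih}-x_i^Tv_h|\le\sqrt{d/n}$ for all $i$ and $h$. By Lemma A.1, these products cost $O(qu\log(t/\gamma))=O(nd/\gamma)$. By (A.8), the numbers $\tilde\tau_i:=2t(d/n+\max_hw_{ih}^2)$ satisfy
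$$\tau_i\le\tilde\tau_i\le2t(3d/n+16\tau_i\log n).$$

Keep row $i$ independently with probability $p_i:=\min(1,t^3\tilde\tau_i)$, and divide it by $\sqrt{p_i}$. Call the result $\tilde X$, and let $\tilde H:=\tilde X^T\tilde X+\lambda I$. As $x_i^TH^{-1}x_i\le2\tau_i$, Tropp's inequality applies with $r=2/t^3$ and $\delta=1/t$. It gives the required approximation with probability $1-o(1)$.

By (A.7) and Markov's inequality, outside an event of probability at most $0.2$, the matrix $\tilde X$ has $O(t^5d\log n)=O(n/t^4)$ rows and $\|\tilde X\|_F^2=O(n)$. Accelerated SVRG is then a $(1/t)$-solver for $\tilde H$, of cost $O(nd\log^2n/(t^2\gamma))=O(u/\gamma)$. ∎

### A.5 Combining the levels

**Lemma A.7.** *Let $G$ be a $\delta$-solver for an invertible matrix $M$, and suppose that $\|M^{-1}(M'-M)\|_*\le\eta$. Then $l$ independent steps of $z\leftarrow z+G(v-M'z)$, started at $0$, form a $(\delta(1+\eta)+\eta)^l$-solver for $M'$.*

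*Proof.* For any $e$, we have $M'e=M(e+w)$ with $\|w\|_*\le\eta\|e\|_*$. By Minkowski's inequality,
$$\big(E\|G(M'e)-e\|_*^2\big)^{1/2}\le(\delta(1+\eta)+\eta)\|e\|_*.$$
Apply this bound to the current error at each step. ∎

Let $\beta':=1$ if $X$ is tall, and $\beta':=\beta$ otherwise. In both cases, $\beta'=O(\min(\beta,\log\log n))$.

**Lemma A.8.** *For $k\le j<J$, we have $\|M_j^{-1}(M_{j+1}-M_j)\|_*\le\delta_j/2$. Moreover, if the preprocessing succeeds, there is a $\delta_k$-solver BASE for $M_k$ with expected cost $O(2^ku\beta'/\gamma)$.*

*Proof.* For $k\le j<J$, the definition of $k$ and (2.2) give
$$\|X_j-X\|\le\frac{\gamma\delta_j}{32t},\qquad\|X_{j+1}-X_j\|\le\frac{\gamma\delta_j}{16t}.\tag{A.9}$$

Suppose first that $X$ is tall. Since $\|XH^{-1/2}\|\le1$ and $\|H^{-1/2}\|\le1/\gamma$, we have, for $k\le j\le J$,
$$\|H^{-1/2}(M_j-H)H^{-1/2}\|\le3\delta_j/(32t).$$
This implies the first claim, and also that $\|\tilde H^{-1}(M_k-\tilde H)\|_*=O(1/t)$. Note that $2^k\ge\log t=\Omega(\beta)$. By Lemmas A.6 and A.7, $O(2^k/\log t)$ steps, each of cost $O(u/\gamma+2^ku)$, give a $\delta_k$-solver for $M_k$. As $2^k/\log t=O(1/\gamma)$, the second claim follows.

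Suppose now that $X$ is not tall. Let $P:=\gamma I+S(X)$. For $v=(v_1,v_2)$,
$$\|P^{-1}v\|_*^2=v_1^T\phi(X^TX)v_1+v_2^T\phi(XX^T)v_2,\qquad\phi(s):=\frac{1+s}{\gamma^2+s}.$$
The function $\phi$ is decreasing, so $\|P^{-1}v\|_*\le\|v\|/\gamma$.

Let $s:=\mu-\lambda\in[0,\gamma^2]$ and $N:=P-M_J=\operatorname{diag}((s/\gamma)I,0)$. Since $X^TX\ge sI$,
$$\|P^{-1}N\|_*^2\le\frac{s^2}{\gamma^2}\phi(s)\le\frac{1+\gamma^2}2\le\frac9{16}.$$
Together with (A.9), this gives $\|P^{-1}(M_j-P)\|_*\le3/4+1/256\le7/8$ for $j\ge k$. Hence $\|M_j^{-1}v\|_*\le8\|v\|/\gamma$, and the first claim follows from (A.9).

Similarly, $P':=\gamma I+S(X_k)$ satisfies
$$\|P'^{-1}(M_k-P')\|_*=\|P'^{-1}N\|_*\le\frac{3/4}{1-1/256}\le\frac45.$$
By Lemmas A.5 and A.7, $l$ steps give a $0.9^l$-solver for $M_k$. Each step has expected cost $O(u\beta/\gamma+2^ku)=O(u\beta/\gamma)$, and $l=O(2^k)$ suffices. ∎

We can now prove the theorem. The preprocessing costs $O(nd(\log\log n+1/\gamma))$ and succeeds with probability at least $2/3$. Suppose that it does.

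If CASCADE$(j,\cdot)$ is a $\delta_j$-solver for $M_j$, then Lemmas A.7 and A.8 show that CASCADE$(j+1,\cdot)$ is a $(2\delta_j)^2$-solver for $M_{j+1}$. As $(2\delta_j)^2=\delta_{j+1}$, it follows by induction that CASCADE$(J,\cdot)$ is a $(1/n)$-solver for $M_J$.

The expected costs $T_j$ of these procedures satisfy $T_{j+1}\le2T_j+O(u(\beta+2^j))$. Hence
$$\frac{T_J}{2^J}\le\frac{T_k}{2^k}+O\big(u(2^{-k}\beta+J)\big).$$
In both cases, $2^{-k}\beta=O(\log\log n)$. Since $2^Ju=O(nd)$,
$$T_J=O\big(nd(\beta'/\gamma+\log\log n)\big)=O\big((n\log\log n+\beta'\sqrt{n\kappa})\,d\big).$$

By Lemma A.7, the loop in MAIN$(l)$ is an $n^{-l}$-solver for $M_J$. Both $\|X\|$ and $1/\gamma$ are $O(n)$, so its output satisfies $E\|H\theta-c\|^2\le n^{O(1)-2l}\|c\|^2$. Thus, for some $l=O(1+\log(1/\epsilon)/\log n)$, the inequality
$$\|H\theta-c\|^2\le(\epsilon/\kappa)\|c\|^2\tag{A.10}$$
holds with probability at least $0.9$. It can be tested in $O(nd)$ time. Because $\mu I\le H\le\kappa\mu I$, it implies that
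$$f(\theta)-f(\theta^*)\le\frac{\|H\theta-c\|^2}{2\mu}\le\frac{\epsilon\|c\|^2}{2\kappa\mu}\le\epsilon(f(0)-f(\theta^*)).$$

Run the preprocessing and MAIN$(l)$. Restart if the time exceeds a large constant multiple of the expression in (2.3), or if (A.10) fails. By Markov's inequality, each attempt succeeds with probability at least $1/2$. The expected total time is therefore given by (2.3), and the output always has precision $\epsilon$. ∎

## References

Achlioptas, D. and McSherry, F. (2007). Fast computation of low-rank matrix approximations. *J. ACM* 54(2).

Agarwal, N., Kakade, S., Kidambi, R., Lee, Y. T., Netrapalli, P. and Sidford, A. (2020). Leverage score sampling for faster accelerated regression and ERM. *ALT*.

Allen-Zhu, Z. (2018). Katyusha: the first direct acceleration of stochastic gradient methods. *JMLR* 18.

Arlazarov, V., Dinic, E., Kronrod, M. and Faradžev, I. (1970). On economical construction of the transitive closure of a directed graph. *Dokl. Akad. Nauk SSSR* 194.

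Cohen, M., Lee, Y. T., Musco, C., Musco, C., Peng, R. and Sidford, A. (2015). Uniform sampling for matrix approximation. *ITCS*.

De Sa, C. et al. (2018). High-accuracy low-precision training. arXiv:1803.03383.

Dereziński, M., Epperly, E. and Meyer, R. (2026). The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.

Dereziński, M. and Sidford, A. (2025). Approaching optimality for solving dense linear systems with low-rank structure. arXiv:2507.11724.

Eckstein, J. and Svaiter, B. (2009). General projective splitting methods for sums of maximal monotone operators. *SIAM J. Control Optim.* 48.

Frieze, A., Kannan, R. and Vempala, S. (2004). Fast Monte-Carlo algorithms for finding low-rank approximations. *J. ACM* 51(6).

Frostig, R., Ge, R., Kakade, S. and Sidford, A. (2015). Un-regularizing: approximate proximal point and faster stochastic algorithms for empirical risk minimization. *ICML*.

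Gonen, A., Orabona, F. and Shalev-Shwartz, S. (2016). Solving ridge regression using sketched preconditioned SVRG. *ICML*.

Hannah, R., Liu, Y., O'Connor, D. and Yin, W. (2018). Breaking the span assumption yields fast finite-sum minimization. *NeurIPS*.

Johnson, R. and Zhang, T. (2013). Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*.

Johnstone, P. and Eckstein, J. (2022). Projective splitting with forward steps. *Math. Program.* 191.

Kahalé, N. (2020). Improved SVRG for quadratic functions. arXiv:2006.01017.

Kiełbasiński, A. (1981). Iterative refinement for linear systems in variable-precision arithmetic. *BIT* 21.

Lan, G. (2016). Gradient sliding for composite optimization. *Math. Program.* 159.

Liberty, E. and Zucker, S. (2009). The mailman algorithm: a note on matrix-vector multiplication. *Inform. Process. Lett.* 109.

Shamir, O. (2026). A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874.

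Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

Woodworth, B. and Srebro, N. (2016). Tight complexity bounds for optimizing composite objectives. *NeurIPS*.
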